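# Reverse Sampling Without Live Edges: Scoring All Sources of a Bounded-Generation Outbreak in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In load sharing models of healthcare associated infections, pathogen from many carriers is pooled before a concave dose response function decides who is infected. Scoring $n$ candidate sources by simulation takes $nM$ time on a temporal network of size $M$. Reverse influence sampling avoids this cost in cascade models, but it needs a "live edge" representation, and load sharing models need not have one.

We show that live edges are unnecessary when the number $G$ of infection generations is bounded. In time $M(G\log M/\varepsilon)^{O(G)}$ we draw $(G\log M/\varepsilon)^{O(G)}$ random sets of candidates. For any fixed source set $S$, knowing which of them $S$ meets lets us read off the number of cases in one simulation from $S$, with error at most $\varepsilon$ times the mean in expectation, outside an event of small probability. This holds for every concave dose response, with no restriction on degrees, shedding or infectivity.

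For constant $G$ and $\varepsilon$ this gives nearly linear time algorithms for single-source detection within a factor $1+\varepsilon$, and for choosing a constant number of most infectious sources within a factor $1-1/e-\varepsilon$. Both guarantees carry an additive error that we state explicitly. The second is purely multiplicative if any person on any day may be a source. Without concavity, one generation already needs essentially quadratic time under the Orthogonal Vectors conjecture.

## Introduction

Hospital pathogens travel on hands and surfaces. A patient's exposure is therefore a sum of small contributions, and the risk of infection is a nonlinear function of that sum. Load sharing models describe this process (Plipat et al. 2013; Jang et al. 2019).

Jang et al. (2023) introduced source detection for these models. They score a source set $S$ by two quantities: $g(S)$, the expected number of infections among the observed cases $Pos$, and $f(S)$, the expected number among the remaining people $Neg$. They proved that both are submodular. They also identified the evaluation of these functions as their main computational bottleneck, and worked around it with a heuristic that propagates expected loads and has no accuracy guarantee.

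The bottleneck has a structural cause. In the independent cascade model, one backward search from a patient finds every source that would have infected that patient. This is the basis of nearly linear time influence maximization (Borgs et al. 2014; Seddighin 2026; Zhang 2026). Under load sharing, two exposures may suffice together although neither suffices alone, so there may be no such set of sources to find. Methods that apply to general diffusion models instead run a simulation for each candidate. We study the following problem.

> **SOURCESCORING (informal).** Given a temporal network and a load sharing model, estimate $g$ and $f$ for all candidate sources in about the time needed to read the network.

Our contributions are as follows. Here $G$ is the largest number of infection events along any chain of transmission.

- **A reverse sampling theorem.** For every concave dose response, the number of cases in a simulation from $S$ is, up to a small error, a fixed monotone function of $(G\log M/\varepsilon)^{O(G)}$ bits. Each bit records whether $S$ meets a set obtained by running load transfer backwards (Theorem 2).
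- **An oracle for expected infections.** For constant $G$ and accuracy, nearly linear preprocessing lets us estimate any marginal gain in polylogarithmic time per added source (Theorem 3). The error has a small relative part and a sampling part.
- **Algorithms.** We obtain source detection and greedy maximization with explicit error bounds (Theorems 4 and 5). For constant $\varepsilon$ and a constant number of sources (one source, for detection), they take time $M^{1+o(1)}$ whenever $G=o(\log M/\log\log M)$. We know of no earlier subquadratic algorithm with these guarantees for general concave dose responses.
- **The role of concavity.** With a step dose response, subquadratic time is impossible under the Orthogonal Vectors conjecture, even for $G=1$ (Theorem 1).

These results are asymptotic. The overhead is exponential in $G$ and is far too large for, say, a month of daily generations. We do not resolve the case of long outbreaks. All proofs appear in the Technical Appendix.

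## Background

### Load sharing model

Let $\mathbf L(t)$ be the vector of pathogen loads on people and locations at time $t<T$. The model of Jang et al. (2023) is

$$\mathbf L(t+1)=\mathbf A(t)\,\mathbf L(t)+q\,\mathbf I(t).$$

The nonnegative matrix $\mathbf A(t)$ describes die-off and transfer along the contacts at time $t$, and $q$ is the amount shed by an infected person. The entries of $\mathbf I(t)$ are conditionally independent indicators. The entry of person $y$ is 1 with probability $p(L_y(t))$, where $p$ is the dose response function. Standard choices are $p(z)=1-e^{-\pi z}$ and $p(z)=\min(\pi z,1)$.

### Load networks

We work with a more general object. A *load network* is a directed acyclic graph with positive edge weights $w_{yv}$ and with $M\ge3$ nodes and edges in total. Given a source set $S$, every node $v$ has a load $Z_v=\sum_y w_{yv}Y_y$ and a value $Y_v$. There are three kinds of nodes.

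- A *candidate* has no incoming edges, and $Y_v=1[v\in S]$. The candidates form a set $C$ of size $n$.
- A *load node* has $Y_v=Z_v$.
- An *infection node* has $Y_v=1[Z_v\ge\tau_v]$. The thresholds $\tau_v\in(0,\infty]$ are independent, and $p_v(z)=\Pr[\tau_v\le z]$ is the node's dose response.

The network is *concave* if every $p_v$ is concave on $[0,\infty)$. Since $p_v(0)=0$, concavity gives

$$p_v(rz)\le r\,p_v(z)\qquad\text{for } r\ge1. \tag{1}$$

Fix a set $U$ of infection nodes, called *targets*. Let $N(S)$ be the number of infected targets, and let $F(S)=\mathbb E N(S)$. Let $\mu$ be the maximum, over infection nodes $v$, of the expected number of infected targets when there are no sources and $v$ is forced to be infected. Thus $\mu\le|U|$.

The *generation* of an infection node is the largest number of infection nodes on a path ending at it. Candidates have generation 0, and $G\ge1$ is the largest generation. Load nodes do not count, so load may be transferred arbitrarily many times between generations.

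We call candidates and infection nodes *binary*. Eliminating the load nodes gives, for each infection node $v$,

$$Z_v=\sum_{y\text{ binary}}a_{yv}Y_y,$$

where $a_{yv}\ge0$ and only nodes of earlier generations contribute. The matrix $(a_{yv})$ may be dense, and we never form it. For any vector $\beta$, one backward pass through the network computes all the sums $\sum_v a_{yv}\beta_v$ in time $O(M)$. We count real arithmetic operations and random draws, including draws of thresholds, at unit cost.

A load sharing model with concave $p$ is a concave load network. Use a load node for each entry of $\mathbf L(t)$ and an infection node for each person and time. An infection node with unit weights from binary nodes and response $\min(z,1)$ computes their OR. Such nodes express both "infected or chosen as a source" and "infected at some time in the observation window." So $g$ and $f$ have the form $F$, with $M$ linear in the size of the temporal network and $G\le2T+1$. We write $\mu_f$ for the value of $\mu$ belonging to $f$.

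## Problem Formulations

### Two obstacles

A live edge representation would give, for each target, a random set $R$ such that $S$ infects the target with probability $\Pr[S\cap R\ne\emptyset]$. For the exponential dose response such a set exists, because $e^{-\pi z}$ factors over the contributions to $z$.

For the truncated linear response it need not exist. Let three candidates each deliver load $1/2$ to a person with response $\min(z,1)$. By inclusion-exclusion, $R$ would contain all three with probability $3\cdot\frac12-3\cdot1+1=-\frac12$. One can approximate each node by live edges within a factor $e/(e-1)$ (Dobzinski et al. 2021), but that loss can recur in every generation.

The second obstacle is that pooling followed by a threshold can encode a hard search problem. The Orthogonal Vectors conjecture (see Williams 2005) concerns two lists of $m$ vectors in $\{0,1\}^d$. It states that, for every $\gamma>0$, no randomized algorithm can decide in time $m^{2-\gamma}\mathrm{poly}(d)$ whether some vector in the first list is orthogonal to some vector in the second.

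**Theorem 1.** *Assume the Orthogonal Vectors conjecture, and allow the step response $p(z)=1[z\ge1]$. Then for no $\gamma>0$ can a candidate $a$ maximizing $F(\{a\})$ within any finite factor be found in time $O(M^{2-\gamma})$. This holds even for $G=1$.*

### A tractable formulation

A simulation in a concave network also pools loads and applies thresholds. The difference is that its thresholds are random, and we will exploit this. We ask for a single data structure that reproduces the simulation from any given source set.

> **SOURCESCORING.** Draw the thresholds, and build sets $R_1,\dots,R_\Lambda\subseteq C$ and a decoder $\Phi$ such that, for each fixed $S$,
> $$\hat N(S)=\Phi\big(1[S\cap R_1\ne\emptyset],\dots,1[S\cap R_\Lambda\ne\emptyset]\big)$$
> is close to $N(S)$.

Each candidate then has a signature of $\Lambda$ bits, and the signature of a set is the bitwise OR of the signatures of its members.

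## Methods

### Consequences of submodularity

We need two facts beyond the submodularity of $F$. The first says that changing the dose responses by a small factor costs that factor only once per generation, however many nodes are changed. The second bounds the number of simulations needed to estimate $F$.

**Lemma 1.** *Let two concave networks differ only in their dose responses, which satisfy $p_v/\rho\le p'_v\le p_v$ for all $v$, where $\rho\ge1$. Then $F'(S)\ge\rho^{-G}F(S)$ for all $S$.*

**Lemma 2.** *In a concave network, $F$ is monotone and submodular, and $\operatorname{Var}N(S)\le G\mu F(S)$.*

### Reverse sampling without live edges

The construction alternates between two questions: "is any node of the set $A$ infected?" and "is the weighted number of infected nodes at least 1?"

The second question reduces to the first by sampling nodes according to their weights. To reduce the first to the second, note that $v$ is infected exactly when $Z_v/\tau_v\ge1$. Hash $A$ into buckets, and ask whether the sum of $Z_v/\tau_v$ over some bucket reaches 1. Each such sum is a weighted count of infected nodes in earlier generations, so the recursion moves back in time.

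The danger is that many near misses add up to 1 in one bucket. This is exactly what happens in Theorem 1, and concavity rules it out. By (1), a node that is likely to be a near miss has a comparable chance of being infected. So if nobody in $A$ is infected, the total of $Z_v/\tau_v$ over $A$ is only polylogarithmic, and polylogarithmically many buckets separate the near misses.

Algorithm 1 gives the recursion. For $\varepsilon\le1/2$ and a sufficiently large absolute constant $C_0$, its parameters are

$$b=\frac{G\ln(M/\eta)}{\varepsilon},\qquad \delta=\frac{\varepsilon}{30G},\qquad \rho=1+3\delta,\qquad \lambda=\lceil C_0b^2\rceil,$$

$$K=6(1+\lambda\ln M),\qquad H=\lceil2K^2/\delta\rceil,\qquad J=\lceil5\lambda/\delta^2\rceil .$$

**Algorithm 1: ReverseSketch**

Draw the thresholds once. All other random choices are fresh in every call. In a call with subscript $j$, the argument involves only binary nodes of generation at most $j$.

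$\mathrm{Any}_0(A)$:

1. Record $A$ as one of the sets $R_i$. The answer is $1[S\cap A\neq\emptyset]$.

$\mathrm{Sum}_j(c)$, for a vector $c\ge0$:

1. Draw $J$ sets $A_1,\dots,A_J$. Each contains each node $y$ independently with probability $1-e^{-c_y}$.
2. The answer is 1 if at least $(1-1/e)J$ of the calls $\mathrm{Any}_j(A_1),\dots,\mathrm{Any}_j(A_J)$ answer 1.

$\mathrm{Any}_j(A)$, for $j\ge1$:

1. Let $A'$ be the nodes of $A$ in generation $j$, and let $A''=A\setminus A'$.
2. For $i=1,\dots,\lambda$, put each node of $A'$ independently into a uniformly random one of the buckets $B_{i,1},\dots,B_{i,H}$.
3. For each bucket, compute $c^{i,h}_y=\sum_{v\in B_{i,h}}a_{yv}/\tau_v$ by a backward pass, with $1/\infty=0$.
4. The answer is $\ \mathrm{Any}_{j-1}(A'')\ \vee\ \bigwedge_{i}\bigvee_{h}\mathrm{Sum}_{j-1}(c^{i,h})$.

Output:

1. For each integer $i$ with $-1\le i\le\log_\rho M$, call $\mathrm{Sum}_G(\rho^{-i}\mathbf 1_U)$.
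2. $\hat N(S)$ is the largest $\rho^i$ whose call answers 1, or 0 if there is none.

No argument of any call depends on $S$. We can therefore build the whole recursion tree in advance, and $S$ enters only at its leaves.

**Theorem 2.** *Consider a concave load network, and let $\varepsilon,\eta\in(0,1/2]$ and $b=G\ln(M/\eta)/\varepsilon$. In time $Mb^{O(G)}$, ReverseSketch builds $\Lambda=b^{O(G)}$ sets and a monotone decoder that can be evaluated in time $b^{O(G)}$. The decoder depends only on $M,G,\varepsilon,\eta$. For each fixed $S$, there are random variables $N^-(S)\le N(S)\le N^+(S)$ such that*

$$\Pr\big[N^-(S)\le\hat N(S)\le N^+(S)\big]\ge1-\eta
\qquad\text{and}\qquad
\mathbb E\big[N^+(S)-N^-(S)\big]\le\varepsilon F(S).$$

### Estimating marginal gains

Greedy algorithms need the differences $F(S\cup B)-F(S)$. Subtracting two estimates would give a bias proportional to $F(S)$. Instead, we simulate $S$ exactly and lower each threshold that was not reached by the load already present. The remaining process is again a concave network, and we sketch that network.

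**Theorem 3.** *Consider a concave load network, a set $S\subseteq C$, and $\varepsilon,\xi,\eta\in(0,1/2]$. Put*

$$W=\big(G\log(M/\xi)/\varepsilon\big)^{O(G)}\,\xi^{-2}\log(1/\eta).$$

*After preprocessing in time $MW$, any fixed $B\subseteq C\setminus S$ can be queried in time $(|B|+1)W$. With probability at least $1-\eta$, the answer differs from $\Delta=F(S\cup B)-F(S)$ by at most*

$$\varepsilon\Delta+\xi\sqrt{\mu F(S\cup B)}.$$

The second term is the sampling error, and the bound of Lemma 2 gives the same term for ordinary simulation. With $\eta=1/M^2$, we can estimate all $n$ marginal gains at once, at about the cost of the preprocessing.

### Algorithms for source detection

The objective SD±PSC of Jang et al. (2023), which follows Lappas et al. (2010), is

$$\mathrm{cost}(S)=|Pos|-g(S)+f(S).$$

Theorem 3 makes the cost of evaluating a source set depend only polylogarithmically on the size of the hospital, for constant $G$.

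**Theorem 4.** *Consider a load sharing model with concave dose response and $G$ generations, and let $\varepsilon\in(0,1/2]$ and $k\ge1$. In time $k^2(M+n^k)(G\log M/\varepsilon)^{O(G)}$ we can find, with probability at least $0.99$, a set $\hat S$ of at most $k$ sources with*

$$\mathrm{cost}(\hat S)\le(1+\varepsilon)\min_{|S|\le k}\mathrm{cost}(S)+\varepsilon\,(|Pos|+\mu_f).$$

Enumeration with simulation takes $n^kM$ time. For a single source and constant $G$ and $\varepsilon$, Theorem 4 replaces quadratic time by nearly linear time.

For maximization, the greedy algorithm avoids the enumeration.

**Theorem 5.** *Consider a concave load network, let $\varepsilon\in(0,1/2]$ and $1\le k\le n$, and let $\mathrm{OPT}=\max_{|S|\le k}F(S)$. In time $k^3M(G\log M/\varepsilon)^{O(G)}$ we can find, with probability at least $0.99$, a set $\hat S$ of $k$ candidates with*

$$F(\hat S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}-\varepsilon\mu .$$

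For $F=g$ we have $\mu\le|Pos|$. If any person at any time may be a source, then $\mu\le\mathrm{OPT}$, and after rescaling $\varepsilon$ the ratio is $1-1/e-\varepsilon$ with no additive term.

## Related Works

**Load Sharing and Source Detection:** The model, the objectives and the evaluation problem come from Jang et al. (2023). Their submodularity theorem adapts the coupling of Mossel and Roch (2007). We include a short proof of the form that we need. They also show that SD±PSC is hard to approximate when the number of sources is unrestricted, and our results do not change that.

**Fast Influence Estimation:** Reverse sampling (Borgs et al. 2014; Tang, Xiao, and Shi 2014) and reachability sketches (Cohen 1997; Cohen et al. 2014) use live edges. So do the recent algorithms whose running time is independent of the budget (Seddighin 2026; Zhang 2026). Where they apply, these methods are faster than ours and allow any number of generations. Sadeh, Cohen, and Kaplan (2020) and Spaeh et al. (2026) treat general diffusion models with a bounded number of steps through simulations, each of which must be evaluated on the candidates. Lemma 2 is the analogue for load networks of the variance bound of Sadeh, Cohen, and Kaplan.

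**Sketching:** $\mathrm{Sum}$ is a distinct-elements test in the style of Flajolet and Martin (1985). $\mathrm{Any}$ uses Count-Min hashing (Cormode and Muthukrishnan 2005). Dividing by a random threshold to isolate a few large coordinates is the idea behind precision sampling (Andoni, Krauthgamer, and Onak 2011), which also applies to cascaded norms. Cohen (2017) sketches sums of concave functions, which corresponds to one generation. The new point here is that the epidemic's own thresholds supply the random scaling. This lets the two tests be composed through a stochastic network with shared nodes, with all errors confined between two coupled epidemics.

## Conclusion

For a bounded number of generations, concavity of the dose response is enough for reverse sampling. Polylogarithmically many backward passes approximately reproduce a simulation from every fixed source set. This gives nearly linear time scoring of sources in load sharing models that have no live edges.

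Two questions remain open. The first is whether the dependence on $G$ can be made polynomial. The second is whether the method extends to threshold models on cyclic graphs, where each person keeps one threshold for the whole outbreak. Our proof uses independent thresholds at different infection nodes and does not cover that case.

## Technical Appendix

For a set function $h$, write $h(y\mid I)=h(I+y)-h(I)$.

### Proof of Theorem 1

We may assume that no input vector is zero. Create a candidate for each vector $u$ in the first list, a load node for each coordinate $i$, and a target for each vector $v$ in the second list. Join $u$ to $i$ with weight $1/\|u\|_1$ if $u_i=1$. Join $i$ to $v$ with weight 1 if $v_i=0$. Then $M=O(md)$ and $G=1$.

With source $u$, the load of $v$ is the fraction of the ones of $u$ at which $v$ is zero. It reaches 1 exactly when $u$ and $v$ are orthogonal. If an orthogonal pair exists, any finite-factor approximation therefore returns a member of one, and this can be checked in time $O(md)$. ∎

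### Conditional outbreak sizes are submodular

Order the binary nodes by generation, with the candidates first. Let $\Pi$ be a prefix of this order that contains $C$. For $I\subseteq\Pi$, let $h_\Pi(I)$ be the expected number of infected targets when the values on $\Pi$ are fixed to $\mathbf 1_I$ and the later nodes follow the model. Then $h_\Pi\ge0$, $h_\Pi(\emptyset)=0$ and $h_C=F$.

**Claim.** *In a concave network, every $h_\Pi$ is monotone and submodular.*

*Proof.* We use backward induction. For the full order, $h_\Pi(I)=|I\cap U|$.

Otherwise let $v$ be the node after $\Pi$, and put $h=h_{\Pi+v}$ and $P(I)=p_v(\sum_{y\in I}a_{yv})$. The function $P$ is monotone and submodular, because $p_v$ is nondecreasing and concave. From $h_\Pi(I)=(1-P(I))h(I)+P(I)h(I+v)$ we obtain, for $y\in\Pi\setminus I$,

$$h_\Pi(y\mid I)=(1-P(I))\,h(y\mid I)+P(I)\,h(y\mid I+v)+P(y\mid I)\,h(v\mid I+y).$$

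All three terms are nonnegative. The first two form a convex combination of two quantities that are nonincreasing in $I$. As $I$ grows, the weight moves to the smaller of them, $h(y\mid I+v)$, so their sum is nonincreasing. The third term is a product of two nonnegative nonincreasing quantities. ∎

### Proof of Lemma 1

Let $F_j$ be the expected number of infected targets when generations $1,\dots,j$ use $p'$ and the later ones use $p$. It suffices to show that $F_j(S)\ge F_{j-1}(S)/\rho$.

The two networks have the same law for the set $I$ of sources and infected nodes before generation $j$. Condition on $I$. Let $h=h_\Pi$, where $\Pi$ ends with generation $j$. This function is the same in both networks.

Let $\{v_1,\dots,v_r\}$ be the set infected in generation $j$ under $p$. The set $Q$ infected under $p'$ can be obtained by keeping each $v_i$ independently with probability $p'_{v_i}(Z_{v_i})/p_{v_i}(Z_{v_i})\ge1/\rho$. By the Claim,

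$$h(I\cup Q)\ge h(I)+\sum_{i:\,v_i\in Q}h\big(v_i\mid I\cup\{v_1,\dots,v_{i-1}\}\big).$$

Average over $Q$. Since $h(I)\ge0$ and the marginals are nonnegative, the right side has mean at least $h(I\cup\{v_1,\dots,v_r\})/\rho$. Taking expectations completes the proof. ∎

### Proof of Lemma 2

The first assertion is the Claim for $\Pi=C$.

For the variance, reveal the infection nodes in order. Let $I_v$ be the set of sources and infected nodes before $v$, let $P_v$ be the conditional probability that $v$ is infected, and let $\Pi_v$ be the prefix ending at $v$. Put $d_v=h_{\Pi_v}(v\mid I_v)$. By the Claim, $0\le d_v\le h_{\Pi_v}(\{v\})\le\mu$. Orthogonality of martingale increments gives

$$\operatorname{Var}N(S)=\sum_v\mathbb E\big[P_v(1-P_v)d_v^2\big]\le\mu\sum_v\mathbb E[Y_vd_v].$$

Fix a generation, and let $h=h_\Pi$, where $\Pi$ ends with that generation. Given the earlier generations, the nodes of this one are independent. So $d_v$ is an average of marginals $h(v\mid I_v\cup Q)$ over sets $Q$ of later nodes in the generation, and $d_v\le h(v\mid I_v)$.

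The sum of $Y_v\,h(v\mid I_v)$ over the generation telescopes. It is at most the value of $h$ on all sources and infected nodes in $\Pi$, whose expectation is $F(S)$. Summing over the $G$ generations gives the bound. ∎

### Proof of Theorem 2

Fix $S$.

**Two coupled epidemics.** Run the network from $S$ with thresholds $\rho\tau_v$, and again with thresholds $\tau_v/\rho$. Let $X^-$ and $X^+$ be the resulting sets of binary nodes with value 1, and let $Z_v^-$ and $Z_v^+$ be the loads. By induction along the network, the set for the true thresholds lies between $X^-$ and $X^+$. For a vector $c$, write $c(X)=\sum_{y\in X}c_y$. We define correctness of a call as follows.

- $\mathrm{Any}_j(A)$ is *correct* if it answers 1 whenever $A\cap X^-\ne\emptyset$, and 0 whenever $A\cap X^+=\emptyset$.
- $\mathrm{Sum}_j(c)$ is *correct* if it answers 1 whenever $c(X^-)\ge\rho$, and 0 whenever $c(X^+)\le1-\delta$.

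Calls to $\mathrm{Any}_0$ are always correct. For every other call, we define a bad event of probability at most $3\cdot2^{-\lambda}$. Outside that event, the call is correct provided that its subcalls are.

**Calls to Sum.** Condition on all thresholds and on $c$. For any fixed set $X$, each $A_i$ meets $X$ independently with probability $1-e^{-c(X)}$.

If $c(X^-)\ge\rho$, this probability for $X^-$ is at least $1-1/e+\delta/3$. The bad event is then that fewer than $(1-1/e)J$ of the sets meet $X^-$. If $c(X^+)\le1-\delta$, the probability for $X^+$ is at most $1-1/e-\delta/3$. The bad event is then that at least $(1-1/e)J$ of the sets meet $X^+$.

At most one of these cases occurs. By Hoeffding's inequality, the bad event has probability at most $e^{-2J\delta^2/9}\le e^{-\lambda}$. Outside it, correct subcalls give a correct answer.

**Calls to Any.** Let $j\ge1$. For any $X$, step 3 gives $c^{i,h}(X)=\sum_{v\in B_{i,h}}\big(\sum_{y\in X}a_{yv}\big)/\tau_v$.

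Suppose first that $A$ meets $X^-$. If $A''$ does, then $\mathrm{Any}_{j-1}(A'')$ answers 1. Otherwise some $v\in A'$ has $Z_v^-/\tau_v\ge\rho$. For every $i$, the bucket containing $v$ then has $c^{i,h}(X^-)\ge\rho$. In both cases the answer is 1.

For the other direction, put $x_v=\rho Z_v^+/\tau_v$ for $v\in A'$. Then $v\in X^+$ exactly when $x_v\ge1$. Define the bad event by two conditions:

- $x_v<1$ for all $v\in A'$, and
- for every $i$, some bucket $B_{i,h}$ has $\sum_{v\in B_{i,h}}x_v\ge1+\delta$.

Suppose that $A\cap X^+=\emptyset$ and the bad event does not occur. Then for some $i$ every bucket satisfies

$$c^{i,h}(X^+)<\frac{1+\delta}{\rho}\le1-\delta .$$

All the corresponding calls to $\mathrm{Sum}_{j-1}$ answer 0, and so does $\mathrm{Any}_{j-1}(A'')$. The answer is 0, as required.

It remains to bound the probability of the bad event. By induction down the recursion tree, the argument $A$ of $\mathrm{Any}_j$ depends only on the random choices of its ancestors and on thresholds of generations greater than $j$. The loads $Z_v^+$ for $v\in A'$ depend only on thresholds of generations less than $j$. Condition on all of these. The $x_v$ are then independent. With $\pi_v=\Pr[x_v\ge1]=p_v(\rho Z_v^+)$, inequality (1) gives

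$$\Pr[x_v\ge t]=p_v(\rho Z_v^+/t)\le\pi_v/t\qquad(0<t\le1). \tag{2}$$

If $\sum_v\pi_v>\lambda$, then all $x_v$ are below 1 with probability at most $e^{-\lambda}$, and we are done.

Otherwise put $x'_v=x_v1[x_v<1]\in[0,1]$. By (2),

$$\mathbb E x'_v\le\frac1M+\int_{1/M}^1\frac{\pi_v}{t}\,dt=\frac1M+\pi_v\ln M .$$

Hence $\mathbb E\sum_v x'_v\le1+\lambda\ln M=K/6$. The Chernoff bound gives $\Pr[\sum_vx'_v\ge K]\le2^{-K}\le2^{-\lambda}$.

Now fix values $x_v<1$ whose sum is less than $K$, and consider one hashing. If a bucket has sum $s\ge1+\delta$, then over ordered pairs in that bucket

$$\sum_{u\ne v}x_ux_v=s^2-\sum_vx_v^2\ge s^2-s\ge\delta .$$

The sum of $x_ux_v$ over all colliding ordered pairs has expectation at most $K^2/H\le\delta/2$. By Markov's inequality, such a bucket exists with probability at most $1/2$. It exists in all $\lambda$ independent hashings with probability at most $2^{-\lambda}$.

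In either case, the bad event has probability at most $3\cdot2^{-\lambda}$.

**Size and running time.** Each call to $\mathrm{Any}_j$ with $j\ge1$ leads to $\lambda HJ+1$ calls to $\mathrm{Any}_{j-1}$. There are $O(b)$ calls at the top. We have $b\ge2$, and each of $\lambda,H,J$ is at most $(C_0b)^{O(1)}$. So the tree has at most $(C_0b)^{c_1G}$ calls, for an absolute constant $c_1$ that does not depend on $C_0$.

Since $G\le b$ and $\ln(1/\eta)\le b$, a sufficiently large constant $C_0$ gives

$$3\,(C_0b)^{c_1G}\,2^{-\lambda}\le\eta .$$

By a union bound and induction from the leaves, all calls are correct with probability at least $1-\eta$.

Building one call takes time $Mb^{O(1)}$. The shape of the tree and its gates depend only on the parameters, and all gates are monotone. This proves the claims about size, time and the decoder.

**Accuracy.** Let $m^\pm=|U\cap X^\pm|$, and define

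$$N^-(S)=\rho^{-2}m^-,\qquad N^+(S)=\rho\,m^+ .$$

Then $N^-(S)\le N(S)\le N^+(S)$. Suppose that all calls are correct.

If the call at scale $\rho^i$ answers 1, then $\rho^{-i}m^+>1-\delta\ge1/\rho$. Hence $\hat N(S)\le N^+(S)$. If $m^-\ge1$, choose $i\ge-1$ with $\rho^{i+1}\le m^-<\rho^{i+2}$. The call at that scale answers 1, so $\hat N(S)\ge N^-(S)$. This inequality is trivial if $m^-=0$.

The two coupled epidemics have the concave dose responses $p_v(z/\rho)$ and $p_v(\rho z)$. By (1) and Lemma 1,

$$\mathbb Em^-\ge\rho^{-G}F(S)\qquad\text{and}\qquad \mathbb Em^+\le\rho^GF(S).$$

Therefore

$$\mathbb E[N^+(S)-N^-(S)]\le\big(\rho^{G+1}-\rho^{-G-2}\big)F(S)\le\big(e^{\varepsilon/5}-1+0.3\,\varepsilon\big)F(S)\le\varepsilon F(S). \qquad∎$$

### Proof of Theorem 3

A *trial* draws thresholds and simulates $S$, obtaining an infected set $I$ and loads $z_v$. Define the *residual network* by the thresholds

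$$\tau'_v=\begin{cases}\infty,& v\in I,\\ \tau_v-z_v,& v\notin I.\end{cases}$$

By induction along the network, the value of each node in the residual network with sources $B$ equals its original value under $S\cup B$ minus its original value under $S$. So the residual number of infected targets is $D=N(S\cup B)-N(S)$, and $\mathbb ED=\Delta$.

The loads $z_v$ are determined by $I$ and $S$. The event that the infected set equals $I$ is an intersection of conditions on individual thresholds. Given $I$, the residual thresholds are therefore independent, and for $v\notin I$ they have the concave distribution function

$$z\mapsto\frac{p_v(z_v+z)-p_v(z_v)}{1-p_v(z_v)} .$$

Thus Theorem 2 applies conditionally on $I$.

Let $r=\lceil40G/\xi^2\rceil$. Run ReverseSketch on the residual thresholds, with accuracy $\varepsilon/10$ and failure probability $1/(10r)$. This gives an estimate $\hat D$ and variables $D^-\le D\le D^+$ with $\mathbb E[D^+-D^-]\le\varepsilon\Delta/10$. Lemma 2 and monotonicity give

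$$\operatorname{Var}D\le2\operatorname{Var}N(S\cup B)+2\operatorname{Var}N(S)\le4G\mu F(S\cup B).$$

Take a group of $r$ independent trials. Each of the following events has probability at most $0.1$.

1. Some trial has $\hat D\notin[D^-,D^+]$. This follows from a union bound.
2. The average of $D^+-D^-$ exceeds $\varepsilon\Delta$. This follows from Markov's inequality.
3. The average of $D$ differs from $\Delta$ by more than $\xi\sqrt{\mu F(S\cup B)}$. This follows from Chebyshev's inequality.

With probability at least $0.7$, the average of $\hat D$ therefore has the claimed accuracy. The median over $O(\log(1/\eta))$ independent groups has it with probability at least $1-\eta$.

The trials and sketches do not depend on $B$. A query forms the OR of $|B|$ signatures in each sketch and evaluates the decoder. The time bounds follow from Theorem 2. ∎

### Proof of Theorem 4

Apply Theorem 3 to $g$ and to $f$ with $S=\emptyset$, with both accuracy parameters equal to $\varepsilon'=\varepsilon/8$, and with $\eta=1/(200(n^k+1))$. Query all sets of size at most $k$, and return one whose estimated cost is smallest. With probability at least $0.99$, all the estimates are accurate.

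The error in $g(B)$ is then at most $2\varepsilon'|Pos|$. The error in $f(B)$ is at most $\frac32\varepsilon'f(B)+\frac12\varepsilon'\mu_f$. Since $f(B)\le\mathrm{cost}(B)$, an optimal set $S^*$ satisfies

$$\big(1-\tfrac32\varepsilon'\big)\,\mathrm{cost}(\hat S)\le\big(1+\tfrac32\varepsilon'\big)\,\mathrm{cost}(S^*)+4\varepsilon'|Pos|+\varepsilon'\mu_f .$$

Dividing by $1-\frac32\varepsilon'$ gives the guarantee. The running time follows from $\log(1/\eta)=O(k\log M)$. ∎

### Proof of Theorem 5

We follow the greedy analysis of Nemhauser, Wolsey, and Fisher (1978). In each of $k$ rounds, apply Theorem 3 to the current set $S$ with fresh randomness, using accuracy $\varepsilon/4$, $\xi=\varepsilon/(2k)$ and $\eta=1/(100kn)$. Add the candidate whose estimated marginal gain is largest.

With probability at least $0.99$, all the estimates are accurate. Every set considered has size at most $k$, so each sampling error is at most $E=\xi\sqrt{\mu\,\mathrm{OPT}}$.

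By submodularity, some candidate has marginal gain at least $(\mathrm{OPT}-F(S))/k$. The chosen candidate therefore gains at least

$$(1-\varepsilon/2)\,\frac{\mathrm{OPT}-F(S)}{k}-2E .$$

Iterating this for $k$ rounds gives

$$\mathrm{OPT}-F(\hat S)\le e^{-(1-\varepsilon/2)}\,\mathrm{OPT}+2kE\le\Big(\frac1e+\frac\varepsilon2\Big)\mathrm{OPT}+\frac\varepsilon2\,(\mu+\mathrm{OPT}).$$

This implies the stated bound. Each round takes time $k^2M(G\log M/\varepsilon)^{O(G)}$. ∎
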